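# SplitMC: Split Federated Fine-tuning with $\varepsilon^{-5/3}$ Activation Uploads via Motion Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SplitCom lowers the uplink cost of split federated fine-tuning by letting the server reuse cached activations. Its convergence theorem has an error floor and does not bound the number of uploads. We propose SplitMC, in which the server corrects each cached activation for the motion of the client adapter, using a Jacobian estimate learned from earlier uploads. SplitMC converges at the rate $O(1/\sqrt{NT}+M/T)$ with $N$ clients, $T$ steps and aggregation interval $M$. It has no floor and needs no bound on gradients or heterogeneity. If the client Jacobians are bounded and Lipschitz in Frobenius norm, each sample is uploaded $O(T^{5/12})$ times, or $O(\varepsilon^{-5/3})$ times for an $\varepsilon$-stationary point. We prove a matching lower bound on uplink bits for all randomized protocols with oracle access to the server model. Without the Jacobian condition, the optimal exponent is $2$. For $n$ samples with mean-square smooth losses, a variance-reduced variant uses $O(n^{3/5}\varepsilon^{-9/5})$ uploads in total. This is below the optimal gradient complexity $\sqrt n\,\varepsilon^{-2}$ whenever $n\ll\varepsilon^{-2}$.

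## I. Introduction

In split federated learning (SFL), clients run the first layers of a model and a server runs the rest. Every visit to a sample costs one upload of a large cut-layer activation. SplitCom, due to Li et al. [1], skips the upload when the activation has high cosine similarity with a cached copy. For $\eta\le 1/L_f$, Theorem 1 of [1] bounds the average squared gradient norm by

$$\frac{2\Delta}{\eta T}+\frac{L_f\eta\sigma^2}{N}+\Big[L_f\eta(M-1)\big(G+L_GH_a\sqrt{\bar{\mathcal E}}\big)+\Gamma\sqrt{\bar{\mathcal E}}\Big]^2+2L_f\eta\Gamma\sigma\sqrt{\bar{\mathcal E}/N}.\tag{1}$$

Here $\bar{\mathcal E}$ bounds the mean squared reuse error and $G^2$ bounds the second moment of the client gradients. The other constants are defined in Section IV.

The term $\Gamma^2\bar{\mathcal E}$ need not decay with $T$. One can remove it by keeping the reuse error below $\varepsilon/\Gamma$, but (1) does not say how many uploads this takes. With plain reuse the natural count is $\varepsilon^{-2}$ per sample, the same order as for full-batch gradient descent with no cache.

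We go below this order by predicting activations. Activations change because the client adapter moves, and the adapter is already transmitted for aggregation. Each failed prediction therefore teaches the server something about the Jacobian of the client model, which limits how often predictions can fail. Our contributions are as follows.

- We prove a convergence bound without a floor or a gradient bound, together with an upload bound of order $\varepsilon^{-5/3}$ per sample (Theorem 1).
- We show that the exponent $5/3$ is optimal, and that our one added assumption cannot be dropped. For small $\varepsilon$, the leading term is optimal up to an absolute constant (Theorem 2).
- We improve the dependence on the number of samples by variance reduction (Theorem 3).

Section II reviews related work and Section III describes SplitMC. Section IV states the upper and lower bounds, Section V treats large datasets, and Section VI concludes. Proofs are in the appendices.

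## II. Related Work

**Activation compression.** AQ-SGD [2] and Clapping [3] attain $O(T^{-1/2})$ rates while sending a message at every step. SplitLite [4] applies low-rank compression to the change in an activation between visits. C-VFL [5] bounds the client Jacobian in Frobenius norm and shows that a vanishing compression error removes the floor. Removing the floor alone is thus a known idea. To our knowledge, neither our upload bound nor our lower bound has appeared before.

**Lazy and predictive communication.** LAG [6] skips gradients that have changed little. Predictive coding of model updates appears in [7], and is combined with an event trigger in [8]. Our predictor is a projected form of Broyden's update [9]. Its analysis uses the Frobenius potential of [10] and the projection technique for drifting targets of [11]. Jiang, Mokhtari and Patitucci [12] use related online learning of Hessians to obtain dimension-dependent rates for objectives with Lipschitz Hessian. We assume no Lipschitz Hessian. Our descent lemma is a virtual-iterate argument in the style of [13].

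**Finite-sum complexity.** SPIDER [14] and PAGE [15] use $O(n+\sqrt n\,\varepsilon^{-2})$ sample gradients, each costing one upload in SFL. This gradient count is optimal even for individually smooth losses [16]. Our lower bound borrows the idea of a chain of hidden directions from [17], and that of spreading each link over many samples from [16]. Those bounds count oracle calls. Ours allows any fixed number of oracle calls and counts uplink bits.

## III. Design of SplitMC

### A. Overview

Write $\mathcal R=(x,y)$, where $x\in\mathbb R^d$ is the client adapter and $y$ is the server adapter. There are $n$ samples in total. Sample $j$ has an activation map $a_j:\mathbb R^d\to\mathbb R^P$ with Jacobian $J_j$, and a server-side loss $h_j(a,y)$. Both are continuously differentiable. The loss $f_i$ of client $i$ is the mean of $h_j(a_j(x),y)$ over its samples, and $f=N^{-1}\sum_i f_i$.

If the server uses a vector $a$ in place of $a_j(x)$, backpropagation returns

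$$g_j(\mathcal R;a)=\big(J_j(x)^\top\nabla_ah_j(a,y),\ \nabla_yh_j(a,y)\big).$$

The exact sample gradient is $g_j(\mathcal R)=g_j(\mathcal R;a_j(x))$.

### B. Motion-compensated Activation Reuse

Fix a tolerance $r>0$. For each sample, its client and the server keep the same triple $(\bar x,\bar a,B)$. It consists of the adapter at the last upload, the uploaded activation, and a $P\times d$ matrix. Let $\mathrm{Proj}$ be the projection onto $\{\|B\|_F\le F\}$, with $F$ from Assumption 4 below.

**Algorithm 1** (gate for sample $j$ at adapter $x$).

1. On the first visit, upload $\bar a$ with $\|\bar a-a_j(x)\|\le r/8$. Store $(x,\bar a,0)$ and return $\bar a$.
2. Otherwise set $s=x-\bar x$ and $\hat a=\bar a+Bs$. The client computes $e=\|a_j(x)-\hat a\|$. If $e\le r$, return $\hat a$ with no upload.
3. If $e>r$, upload $a_j(x)-\hat a$ rounded to the grid $\frac{r}{4\sqrt P}\mathbb Z^P$, and call this vector $\Delta a$. Set
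$$B\leftarrow\mathrm{Proj}\big(B+\Delta a\,s^\top/\|s\|^2\big),\qquad \bar a\leftarrow\hat a+\Delta a,\qquad\bar x\leftarrow x,$$
and return $\bar a$.

We always have $\|\bar a-a_j(\bar x)\|\le r/8$, so $s\ne0$ in line 3. The returned vector is always within $r$ of $a_j(x)$. The *plain* variant keeps $B=0$.

### C. The Workflow of SplitMC

**Step 1:** All parties hold the last aggregated adapter $x$. Client $i$ also holds an accumulator $x_i$, initially equal to $x$.

**Step 2:** At each training step, every client draws a mini-batch and passes its samples through the gate at $x$.

**Step 3:** Backpropagation at $(x,y)$ with the returned activations gives the mini-batch mean gradient $\tilde g_i=(\tilde g_{i,x},\tilde g_{i,y})$. Set $x_i\leftarrow x_i-\eta\tilde g_{i,x}$ and $y\leftarrow y-\frac\eta N\sum_i\tilde g_{i,y}$.

**Step 4:** Every $M$ steps, set $x$ and all $x_i$ to the average of the $x_i$. Send $x$ to the clients and the server.

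Apart from the gate, this differs from [1] in two ways. Client updates take effect only at aggregation, and the server receives the aggregated adapter.

## IV. Convergence Analysis

Let $\bar{\mathcal R}^k=(N^{-1}\sum_ix_i,\,y)$ after step $k$. Then $\bar{\mathcal R}^k=\bar{\mathcal R}^{k-1}-\eta v_k$, where $v_k=N^{-1}\sum_i\tilde g_i$. Let $\bar v_k$ be the mean of $v_k$ given the past, and put

$$X=\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(\bar{\mathcal R}^{k-1})\|^2,\qquad Y=\frac1T\sum_{k=1}^T\mathbb E\|\bar v_k\|^2.$$

**Assumption 1 (Smoothness).** The function $f$ is $L_f$-smooth, and $f(\bar{\mathcal R}^0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** Mini-batches are independent across clients and steps. The exact mini-batch gradient of client $i$ is unbiased for $\nabla f_i$ and has variance at most $\sigma^2$.

**Assumption 3 (Lipschitz regularity).** For every $j$, the maps $\nabla_yh_j$ and $\nabla_ah_j$ are $L_a$- and $H_a$-Lipschitz in $a$, and $\|J_j\|_{\rm op}\le L_G$.

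These are the assumptions of [1], with the gradient bound $G$ removed and the third stated per sample. With $\Gamma=(L_a^2+L_G^2H_a^2)^{1/2}$, they give

$$\|g_j(\mathcal R;a)-g_j(\mathcal R)\|\le\Gamma\|a-a_j(x)\|.\tag{2}$$

**Assumption 4 (Client Jacobian).** For every $j$, $\|J_j(x)\|_F\le F$ and $\|J_j(x)-J_j(x')\|_F\le\beta\|x-x'\|$, where $F,\beta>0$.

Any Jacobian that is bounded and Lipschitz in operator norm satisfies Assumption 4, with constants larger by at most $\sqrt{\min(d,P)}$.

For sample $j$, let $(e_l,s_l)$ be the values of $(e,s)$ at its successive executions of line 3. Define

$$C_j=\sum_l(e_l/r)^{2/3},\qquad S_j=\sum_l\|s_l\|.$$

We treat both variants together by setting

$$(\kappa,S_0)=\begin{cases}\big((F\beta/r^2)^{1/3},\ F/\beta\big)&\text{for SplitMC, under Assumptions 1–4},\\ (L_G/r,\ 0)&\text{for the plain variant, under Assumptions 1–3}.\end{cases}$$

**Lemma 1 (Uploads along a path).** Along any sequence of adapters, $C_j\le2\kappa(S_j+S_0)$. After its first visit, sample $j$ is uploaded at most $C_j$ times, using $O(PC_j)$ bits.

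*Proof.* See Appendix A.

**Lemma 2 (Descent).** Let $\nu^2=(\sigma+\Gamma r)^2/N$. If $\eta\le1/(4L_fM)$, then

$$X+\tfrac12Y\le\frac{2\Delta}{\eta T}+2L_f\eta\nu^2+2\Gamma^2r^2.$$

*Proof.* See Appendix B.

**Theorem 1 (Main convergence result).** For any $T,M\ge1$, set

$$\varepsilon^2=\frac{L_f\Delta M}{T}+\sigma\sqrt{\frac{L_f\Delta}{NT}},\qquad\eta=\frac{\Delta}{4T\varepsilon^2},\qquad r=\frac\varepsilon\Gamma.$$

Then $X\le12\varepsilon^2$, and

$$\mathbb E\max_jC_j\le\frac{5\kappa\Delta}{\varepsilon}+4\kappa S_0+\frac{2\kappa^2\Delta}{L_f}\log_2^2(2T).\tag{3}$$

The last term can be omitted if $\varepsilon^2\le2L_f\Delta M/T$. For SplitMC, the right side of (3) is

$$\frac{5\Delta(F\beta\Gamma^2)^{1/3}}{\varepsilon^{5/3}}+O\big(\varepsilon^{-2/3}+\varepsilon^{-4/3}\log^2(2T)\big).$$

*Proof.* See Appendix C.

For the lower bound, a *protocol* is run by one client and a server. The client knows all maps $a_j$. The server may make $Q$ queries $(j,a,y)$ at arbitrary points, each returning the value and gradient of $h_j$. Computation, shared randomness and the downlink are unlimited. The server hears from the client only through at most $U$ uplink bits. At the end, the client outputs $x$ and the server outputs $y$.

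**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Fix $n$, $\varepsilon$ and positive problem constants with $L_a=L_GH_a$, $L_f\ge\Gamma L_G$ and $F\ge L_G$. Take either

- (i) $b=n$, or
- (ii) $b=1$, provided that $\varepsilon\le8^{-n}\,\Gamma L_G^3/(F\beta)$.

Define

$$\mathcal K=\Delta\min\Big\{\frac{\Gamma L_G}{b^{1/2}\varepsilon^2},\ \frac{(F\beta\Gamma^2)^{1/3}}{b^{1/3}\varepsilon^{5/3}}\Big\},$$

and suppose that $\mathcal K\ge C$ and $\sigma^2\ge Cb\varepsilon^2$. For every $Q$, there are adapter dimensions such that the following holds for all large $P$. If a protocol achieves $\|\nabla f(x,y)\|\le\varepsilon$ with probability at least $1/2$ on every instance satisfying Assumptions 1–4, then

$$U\ge c\,Pn\mathcal K.$$

*Proof.* See Appendix D.

**Insights.** Fix the problem constants, with $\sigma>0$ and $M\le\sqrt T$. Then $\varepsilon\asymp T^{-1/4}$, so SplitMC keeps the SGD rate while uploading each sample $O(T^{5/12})$ times. By case (i), the exponent $5/3$ is optimal for every fixed $n$. Letting $F$ or $\beta$ grow shows that the exponent is $2$ if either half of Assumption 4 is dropped. The plain variant attains that exponent.

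Case (ii) matches the leading term of (3) in $n,\Delta,F,\beta$ and $\Gamma$. To compare the bounds in the same model, run SplitMC with full batches and $M=1$, and round the client gradient to accuracy $\Gamma r$. The proofs use (2) only to bound the gradient error, so Theorem 1 then holds with $2\Gamma$ in place of $\Gamma$. Adapter messages and gate flags have a cost independent of $P$. Bounded initial activations cost $O(P\log(1/\varepsilon))$ bits each. Markov's inequality turns the expectations into a constant success probability. Hence, for small $\varepsilon$ and $P\to\infty$, the worst-case number of uplink bits per activation coordinate is

$$\Theta\big(n\Delta(F\beta\Gamma^2)^{1/3}\varepsilon^{-5/3}\big).$$

## V. Extension to Large Datasets

For large $n$, it pays to use a looser tolerance and correct the bias by sampling. Take $M=1$ and integers $b,q\ge1$. Let $\mathbb E_j$ average over a uniform client and a uniform sample of that client, so that $\nabla f=\mathbb E_jg_j$. All draws below are independent and follow this distribution. The update is $\mathcal R^k=\mathcal R^{k-1}-\eta v_k$.

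If $q$ divides $k-1$, every sample passes through the gate, which gives an approximate gradient $\tilde g_j$ at $\mathcal R^{k-1}$. We then set

$$v_k=\mathbb E_j\tilde g_j+\frac1b\sum_{b\text{ draws }j}\big(g_j(\mathcal R^{k-1})-\tilde g_j\big).$$

At other steps we use the recursion of [14]:

$$v_k=v_{k-1}+\frac1q\sum_{q\text{ draws }j}\big(g_j(\mathcal R^{k-1})-g_j(\mathcal R^{k-2})\big).$$

Each exact gradient costs one exact upload, which leaves the caches unchanged.

**Theorem 3 (Variance reduction).** Let Assumptions 1, 3 and 4 hold, with $\bar L\ge L_f$ and $\varepsilon^2\le\bar L\Delta$. If $q>1$, assume also that $\mathbb E_j\|g_j(\mathcal R)-g_j(\mathcal R')\|^2\le\bar L^2\|\mathcal R-\mathcal R'\|^2$ for all $\mathcal R,\mathcal R'$. Set $\eta=1/(2\bar L)$, $T=\lceil\bar L\Delta/\varepsilon^2\rceil$ and $r=\sqrt b\,\varepsilon/\Gamma$. Then $X\le5\varepsilon^2$, and the expected total number of uploads is

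$$O\Big(n+b+n\Big(\frac{F\beta\Gamma^2}{b\varepsilon^2}\Big)^{1/3}\Big(\frac\Delta\varepsilon+\frac F\beta\Big)+\Big(q+\frac bq\Big)\frac{\bar L\Delta}{\varepsilon^2}\Big).$$

*Proof.* See Appendix E.

Fix the problem constants and let $\varepsilon^{-1/3}\le n\le\varepsilon^{-2}$. Taking $q=1$ and $b=\lceil n^{3/4}\varepsilon^{1/4}\rceil$ gives $O(n^{3/4}\varepsilon^{-7/4})$ uploads. Under mean-square smoothness, taking $q=\lceil n^{3/5}\varepsilon^{1/5}\rceil$ and $b=q^2$ gives

$$O\big(n^{3/5}\varepsilon^{-9/5}\big)=O\big((n\varepsilon^2)^{1/10}\cdot\sqrt n\,\varepsilon^{-2}\big).$$

For $n\le\varepsilon^{-1/3}$, Theorem 1 already gives this bound. The upload count is therefore below that of SPIDER and PAGE throughout the range $n\ll\varepsilon^{-2}$.

## VI. Conclusion

Predicting activations from the motion of the adapter gives convergence without a floor at $\varepsilon^{-5/3}$ uploads per sample, and this exponent is optimal. The gain concerns the activation uplink only. It requires the server to see the aggregated adapter, and both sides to store $O(P+d)$ numbers per upload. We have not analyzed randomly projected caches or run experiments. When $n$ grows polynomially in $1/\varepsilon$, a gap remains between our upper bounds and the lower bound $n^{2/3}\varepsilon^{-5/3}$ of case (i).

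## Appendix A: Proof of Lemma 1

Each term of $C_j$ exceeds $1$, which bounds the number of uploads. An upload is an integer vector of norm $O(\sqrt P\,e/r)$. A prefix code spends $O(1+\log(1+|i|))$ bits on an integer $i$. By concavity, the upload takes $O(P(1+\log(e/r)))=O(P(e/r)^{2/3})$ bits.

In the plain variant, $r<e_l\le L_G\|s_l\|+r/8$. Thus $e_l\le2L_G\|s_l\|$, and $C_j\le\sum_le_l/r\le2\kappa S_j$.

For SplitMC, consider one upload. Let $\bar J=\int_0^1J_j(\bar x+ts)\,dt$, so that $a_j(x)-a_j(\bar x)=\bar Js$ and $\|\bar J\|_F\le F$. The old and new cached activations have errors at most $r/8$. Hence

$$\|(B-\bar J)s\|\ge\tfrac78e,\qquad\Delta a=(\bar J-B)s+\xi\quad\text{with }\|\xi\|\le\tfrac14e.$$

Before projection, the new matrix minus $\bar J$ equals

$$(B-\bar J)\Big(I-\frac{ss^\top}{\|s\|^2}\Big)+\frac{\xi s^\top}{\|s\|^2}.$$

The two summands are orthogonal in the Frobenius inner product. Projection does not increase the distance to $\bar J$. So the new matrix $B^+$ satisfies

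$$\|B^+-\bar J\|_F^2\le\|B-\bar J\|_F^2-\frac{\|(B-\bar J)s\|^2-\|\xi\|^2}{\|s\|^2}\le\|B-\bar J\|_F^2-\frac{e^2}{2\|s\|^2}.$$

Both $J_j(x)$ and $J_j(\bar x)$ lie within $\beta\|s\|/2$ of $\bar J$, and all these matrices have norm at most $F$. Replacing $\bar J$ by either one therefore changes a squared distance by at most $2F\beta\|s\|$. This gives

$$\|B^+-J_j(x)\|_F^2\le\|B-J_j(\bar x)\|_F^2+4F\beta\|s\|-\frac{e^2}{2\|s\|^2}.$$

Telescoping from $B=0$ yields $\sum_le_l^2/\|s_l\|^2\le2F^2+8F\beta S_j\le8F\beta(S_j+S_0)$. By Hölder's inequality,

$$\sum_le_l^{2/3}\le\Big(\sum_l\frac{e_l^2}{\|s_l\|^2}\Big)^{1/3}S_j^{2/3}\le2(F\beta)^{1/3}(S_j+S_0).$$

Divide by $r^{2/3}$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal R_k$ be the point at which step $k$ evaluates gradients. By (2), $\|\bar v_k-\nabla f(\mathcal R_k)\|\le\Gamma r$. Given the past, the $\tilde g_i$ are independent, and each has standard deviation at most $\sigma+\Gamma r$. So $v_k$ has conditional variance at most $\nu^2$.

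Write $\nabla_k=\nabla f(\bar{\mathcal R}^{k-1})$. Smoothness gives

$$\mathbb E\big[f(\bar{\mathcal R}^k)-f(\bar{\mathcal R}^{k-1})\big]\le\frac\eta2\,\mathbb E\big[-\|\nabla_k\|^2-(1-L_f\eta)\|\bar v_k\|^2+\|\nabla_k-\bar v_k\|^2+L_f\eta\nu^2\big].$$

Put $D^2=T^{-1}\sum_k\mathbb E\|\bar{\mathcal R}^{k-1}-\mathcal R_k\|^2$. Summing over $k$ gives

$$X+(1-L_f\eta)Y\le\frac{2\Delta}{\eta T}+L_f\eta\nu^2+2L_f^2D^2+2\Gamma^2r^2.$$

The difference $\bar{\mathcal R}^{k-1}-\mathcal R_k$ is the $x$-part of $-\eta\sum v_l$, summed over the fewer than $M$ steps since the last aggregation. Split each $v_l$ into $\bar v_l$ and a martingale difference. This gives $D^2\le2\eta^2M^2Y+2\eta^2M\nu^2$. Since $4L_f\eta M\le1$, we have $2L_f^2D^2\le Y/4+L_f\eta\nu^2$ and $L_f\eta\le1/4$. The lemma follows. ∎

## Appendix C: Proof of Theorem 1

The parameter choice gives $4L_f\eta M\le1$, $2\Delta/(\eta T)=8\varepsilon^2$ and $4L_f\eta\sigma^2/N\le\varepsilon^2$. Hence $L_f\eta\nu^2\le\varepsilon^2$. By Lemma 2, $X\le12\varepsilon^2$ and $Y\le24\varepsilon^2$. With $Z=\eta\sum_k\|\bar v_k\|$, we obtain

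$$\mathbb EZ\le\eta T\sqrt Y\le\frac{5\Delta}{4\varepsilon},\qquad\eta^2\nu^2T\le\frac{\Delta}{4L_f}.\tag{4}$$

For an interval $I$ of steps, put $\zeta(I)=\eta\sum_{k\in I}(v_k-\bar v_k)$. Suppose sample $j$ executes line 3 exactly $m$ times, so $m\le C_j$. Its vectors $s_l$ are the $x$-parts of the increments of $\bar{\mathcal R}$ over disjoint intervals $I_1,\dots,I_m$, whose endpoints are multiples of $M$. Thus $S_j\le Z+\sum_l\|\zeta(I_l)\|$.

Let $\mathcal D_h$ be the set of dyadic intervals of length $2^h$ contained in $(0,T]$, and define

$$W=\sum_{0\le h\le\log_2T}\Big(\sum_{I\in\mathcal D_h}\|\zeta(I)\|^2\Big)^{1/2}.$$

Each $I_l$ is a disjoint union of dyadic intervals, with at most two of each length. Cauchy–Schwarz at each length gives $\sum_l\|\zeta(I_l)\|\le\sqrt{2m}\,W$. By Lemma 1,

$$C_j\le2\kappa(Z+S_0)+2\kappa\sqrt{2C_j}\,W\le2\kappa(Z+S_0)+\tfrac12C_j+4\kappa^2W^2.$$

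So $\max_jC_j\le4\kappa(Z+S_0)+8\kappa^2W^2$. Orthogonality of martingale differences and Minkowski's inequality give $\mathbb EW^2\le\eta^2\nu^2T\log_2^2(2T)$. Together with (4), this proves (3).

If $\varepsilon^2\le2L_f\Delta M/T$, split the $I_l$ into aggregation rounds instead. The sum of $\|\zeta(I)\|$ over all complete rounds has mean at most $(T/M)\eta\nu\sqrt M\le\Delta/(\sqrt2\,\varepsilon)$. Hence $\mathbb E\max_jS_j\le2\Delta/\varepsilon$, and Lemma 1 gives (3) without its last term. ∎

## Appendix D: Proof of Theorem 2

The server model contains a chain of hidden directions. Uncovering a link requires a query near a random *key* in activation space, and the client model produces new keys as $x$ advances. We show that many keys are needed and that they cost $\Omega(P)$ bits each. Notation is local to this appendix, and $O(\cdot)$ hides absolute constants.

### 1) Construction

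Fix integers $m\ge4$, $k\ge8$ and $K\ge1$. Put

$$\rho=\sqrt b,\qquad S=\rho m,\qquad I=Km,\qquad\mu=1/(\sqrt k\,mS).$$

Link $\tau\in[I]$ belongs to stage $s(\tau)=\lceil\tau/m\rceil$. It has $b$ blocks $(\tau,l)$, each with a set $A_{\tau l}$ of samples. In case (i), $A_{\tau l}=\{l\}$. In case (ii), we require $m\ge2^n$, and within each stage the sets $A_{\tau1}$ run through all subsets of $[n]$ of size $\lceil n/2\rceil$, with repetitions allowed.

Write $\langle v\rangle=\sqrt{1+\|v\|^2}$, and fix the following smooth functions.

- $\alpha$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\chi(q)=1-\alpha(2q-1)$.
- $\lambda\ge0$ is nondecreasing, and $\lambda'$ has compact support and equals $1$ on $[-1,1]$.
- $\omega$ takes values in $[0,1]$, equals $1$ on $[-1,\frac14]$, and is supported in $[-\frac54,\frac12]$.

Let $P'=\lfloor P/2\rfloor-1\ge2nK$. The keys $e_{sj}\in\mathbb R^{P'}$, for $s\in[K]$ and $j\in[n]$, form a uniformly random orthonormal family. The hidden directions $u_{\tau l}\in\mathbb R^D$ are uniform unit vectors, independent of each other and of the keys.

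*Client model.* Let $x=(t,z)\in\mathbb R\times\mathbb R^K$, and define

$$\gamma_s(t)=S\,\omega(t/S-s),\qquad V(x)=\langle z-\gamma(t)\rangle,\qquad\chi_s(x)=\chi\Big(\frac{\|x-(sS,0)\|}{kS}\Big).$$

An activation has the form $a=(a_{\rm I},a_{\rm II},a^0,a^1)\in\mathbb R^{2+2P'}$, padded with a zero if $P$ is odd. Set

$$a_j(x)=\Big(t,\ \mu V(x),\ \sum_{s\text{ even}}\frac{\chi_sz_s}{m}e_{sj},\ \sum_{s\text{ odd}}\frac{\chi_sz_s}{m}e_{sj}\Big).$$

*Server model.* Let $y=(y_{\tau l})$ with $y_{\tau l}\in\mathbb R^D$. Define

$$w_{\tau l}=u_{\tau l}\cdot y_{\tau l}-\tfrac12\langle y_{\tau l}\rangle,\qquad p_\tau=\frac1b\sum_l\alpha(w_{\tau l}),\qquad p_0=1,\quad p_{I+1}=0,$$

$$\varphi_\tau=\alpha(8p_{\tau-1}-1)+\alpha(8p_{\tau+1}-1),\qquad\psi_{sj}(a)=\chi\big(2\|a^{s\bmod2}/\rho-e_{sj}\|\big).$$

Let $\pi_0(\theta)=1-\alpha(\theta)$, and $\pi_\tau(\theta)=\alpha(\theta-\tau+1)-\alpha(\theta-\tau)$ for $\tau\ge1$. Put $\Pi_\tau(\theta)=\int_0^\theta\pi_\tau$, so that $0\le\Pi_\tau\le1$ for $\tau\ge1$. For a small absolute constant $\delta\in(0,1)$, set

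$$E(t,y)=t-2\rho\sum_{\tau=0}^Ip_\tau\Pi_\tau(t/\rho)+\frac{\delta}{4\rho}\sum_{\tau,l}\langle y_{\tau l}\rangle,$$

$$\Lambda_j(a,y)=\sum_{(\tau,l):\,j\in A_{\tau l}}\frac{n}{\rho|A_{\tau l}|}\;\chi\Big(\frac{|a_{\rm I}/\rho-\tau|}{2}\Big)\,\psi_{s(\tau)j}(a)\,\varphi_\tau\,\lambda(w_{\tau l}),$$

$$h_j(a,y)=a_{\rm II}/\mu+E(a_{\rm I},y)-\delta\Lambda_j(a,y).$$

Thus $f=V+E-\frac\delta n\sum_j\Lambda_j(a_j(x),y)$. The starting point is the origin.

### 2) Regularity

At most two coordinates of $\gamma$ are nonzero at any $t$. So $\gamma'$, $\gamma''$, $\nabla V$ and $\nabla^2V$ are $O(1)$.

In the basis of keys, the last two parts of $J_j$ have rows $(\chi_s\nabla z_s+z_s\nabla\chi_s)/m$. At most $2k$ rows are nonzero, and if any is, then $\|z\|\le kS$. Also $\|\nabla\chi_s\|=O(1/(kS))$ and $\|\nabla^2\chi_s\|_{\rm op}=O(1/(kS)^2)$. The derivative of row $s$ in a unit direction $\xi$ is

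$$\big((\partial_\xi\chi_s)\nabla z_s+\xi_s\nabla\chi_s+z_s\nabla^2\chi_s\,\xi\big)/m.$$

Summing squares over the rows gives

$$\|J_j\|_{\rm op}=O(1),\qquad\|J_j\|_F=O(1+\sqrt k/m),\qquad\|\partial_\xi J_j\|_F=O(\mu).\tag{5}$$

Each $w_{\tau l}$ depends only on its own block and has gradient and Hessian $O(1)$. So $p_\tau$ and $\varphi_\tau$ have gradients $O(1/\rho)$ and Hessians $O(1/\rho^2)$. At most two $\pi_\tau$ are nonzero at any point, and $\nabla_{yy}^2E$ is block diagonal. Hence $\|\nabla^2E\|_{\rm op}=O(1)$.

At any point, at most four terms of $\Lambda_j$ are nonzero. Each has weight at most $2\rho$, and each derivative in $a$ contributes a factor $O(1/\rho)$. So $\nabla_a\Lambda_j$, $\nabla^2_{aa}\Lambda_j$ and $\nabla^2_{ay}\Lambda_j$ are $O(1)$, while $\Lambda_j$ and $\nabla_y\Lambda_j$ are $O(\rho)$. The constants in Assumption 3 are therefore $O(1)$, and a single-sample gradient has variance $O(b)$.

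For fixed $x$, the average of the $\Lambda_j$ is a sum of at most four terms $\varphi_\tau\cdot\rho^{-1}\sum_lc_{\tau l}\lambda(w_{\tau l})$, with $c_{\tau l}\in[0,1]$. The second factor has value $O(\rho)$, gradient $O(1)$ and Hessian $O(1/\rho)$ in $y$. So the product has Hessian $O(1)$ in $y$. With the chain rule and the bounds above, $f$ is $O(1)$-smooth.

Finally, $t-2\rho\Pi_0(t/\rho)\ge-2\rho$, so $\inf f\ge-O(\rho I)$. Also $f(0)=O(\rho I)$. The initial gap is thus $O(\rho Km)$.

### 3) Stationary points

**Claim.** If $\delta$ is small enough and $\|\nabla f(x,y)\|<\delta/26$, then $p_I>1/4$.

The $\Lambda$-terms contribute $O(\delta)$ to $\nabla_xf$. Hence $\|\nabla_zV\|=O(\delta)$. For small $\delta$, this gives $\|z-\gamma(t)\|\le1$ and $\partial_tV=-\gamma'\cdot\nabla_zV=O(\delta)$. With $\theta=t/\rho$, the $t$-derivative of $f$ then yields

$$\Big|1-2\sum_{\tau=0}^Ip_\tau\pi_\tau(\theta)\Big|<\tfrac12.$$

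The sum equals $1$ for $\theta\le0$ and $0$ for $\theta\ge I+1$. On $[i,i+1]$, for $0\le i\le I$, it is a convex combination of $p_i$ and $p_{i+1}$. So there are adjacent indices $\tau,\tau'\in\{0,\dots,I+1\}$, both within $1$ of $\theta$, with $p_\tau<3/4$ and $p_{\tau'}>1/4$. We have $\tau\ne0$ because $p_0=1$. If $\tau=I+1$, the claim holds.

Suppose instead that $1\le\tau\le I$, and let $s=s(\tau)$. Then $\varphi_\tau\ge1$ and $t/S-s\in[-1,\frac14]$. So $\gamma_s=S$, and all other coordinates of $\gamma$ of the same parity vanish. Also $\|x-(sS,0)\|\le4S$, so $\chi_s=1$. For each sample $j$, it follows that $\|a^{s\bmod2}/\rho-e_{sj}\|\le1/S\le1/4$ at $a=a_j(x)$. Hence $\psi_{sj}=1$.

Regard $f$ as a function of the variables $w$, with the last sum in $E$ kept separate. It is nonincreasing in each $w$. For a block of link $\tau$, write $v=y_{\tau l}$, $w=w_{\tau l}$ and $u=u_{\tau l}$. Then

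$$\nabla_vf=\frac\delta\rho\Big(-c_l\nabla w+\frac{v}{4\langle v\rangle}\Big)\quad\text{for some }c_l\ge\lambda'(w)\ge0.$$

We bound the bracket in two cases.

- If $|w|\le1$, then $c_l\ge1$ and $u\cdot\nabla w\ge1/2$. The bracket has component at least $1/4$ along $-u$.
- If $w<-1$, then $\|v\|>1/3$ and $v\cdot\nabla w=w+1/(2\langle v\rangle)<0$. The bracket has component at least $1/(4\sqrt{10})>1/13$ along $v/\|v\|$.

Since $p_\tau<3/4$, more than $b/4$ blocks have $w<1$. So $\|\nabla_yf\|\ge\delta/26$, a contradiction. This proves the claim.

### 4) Many keys are needed

We use the spherical cap bound [18]: for a uniform unit vector $u\in\mathbb R^D$ and a fixed $v$ with $\|v\|\le1$, we have $\Pr(u\cdot v\ge1/2)\le e^{-D/8}$.

Treat the output $y$ as one more query, with $a=0$. We say that a query $(j,a,y)$

- *presents* the key $e_{sj}$ if $\psi_{sj}(a)>0$;
- *opens* block $(\tau,l)$ if $j\in A_{\tau l}$, it presents $e_{s(\tau)j}$, and $\varphi_\tau>0$;
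- *hits* block $(\tau,l)$ if $w_{\tau l}>0$.

Fix a block. Run the whole protocol, with the same query budget, against the oracle in which $\alpha(w_{\tau l})$ and $\lambda(w_{\tau l})$ are replaced by $0$. This run is independent of $u_{\tau l}$. A nonnegative smooth function has zero gradient wherever it vanishes. So the two oracles agree at every query that neither opens nor hits the block. The two runs therefore make the same queries, up to and including the first query that opens or hits it.

A hit requires $u_{\tau l}\cdot y_{\tau l}>\|y_{\tau l}\|/2$. So the block is hit without a strictly earlier opening with probability at most $(Q+1)e^{-D/8}$. Take $D\ge8\ln(8Ib(Q+1))$. Then, with probability at least $7/8$, every hit of every block follows an earlier opening of that block.

Assume this event, and suppose the output has $p_I>1/4$. If a query has $p_\tau>1/8$ with $\tau\in[I]$, an earlier query opened a block of link $\tau$. That query had $p_{\tau-1}>1/8$ or $p_{\tau+1}>1/8$. Going back in time gives a walk with unit steps that starts at $I$. It cannot reach $I+1$, so it ends at $0$ and visits every link. Hence every link has more than $b/8$ blocks that were hit, and so opened.

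In case (i), more than $n/8$ keys of each stage were therefore presented. In case (ii), the samples whose keys were presented in a given stage meet every set of size $\lceil n/2\rceil$, so there are at least $n/2$ of them. In both cases, at least $q=\lceil nK/8\rceil$ keys were presented.

### 5) Keys cost bits

Condition on the shared randomness and the hidden directions. Fix a string of at most $U$ bits, and run the server with that string as its uplink. List the first $q$ keys it presents, in order, with the index of the query that first presents each. There are at most $(QnK)^q$ possible lists.

Fix a list. The query at which a listed key is to appear can be computed from the keys before it in the list. To do so, simulate the oracle with $\psi=0$ for all keys not yet presented according to the list. Given those earlier keys, the next key is uniform on the unit sphere of a subspace of dimension at least $P'/2$.

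A unit vector within $1/2$ of a vector $v$ has inner product at least $1/2$ with $v/\|v\|$. By the cap bound, the key is presented with conditional probability at most $e^{-P'/16}$. A union bound over strings and lists gives

$$\Pr\big(\|\nabla f(x,y)\|<\delta/26\big)\le\tfrac18+2^{U+1}\big(QnKe^{-P'/16}\big)^q.$$

If $P'\ge32\ln(QnK)$ and the left side is at least $1/2$, then $U\ge P'nK/256-3$.

### 6) Scaling

For a large absolute constant $C_1$, put

$$c_a=C_1^3\varepsilon/\Gamma,\qquad c_x=C_1c_a/L_G,\qquad c_f=C_1\varepsilon c_x.$$

Replace the maps by $c_a\,a_j(x/c_x)$ and $c_f\,h_j(a/c_a,y/c_x)$. The quantities above are multiplied by the following factors.

| Quantity | Factor |
|---|---|
| Initial gap | $C_1^5\varepsilon^2/(\Gamma L_G)$ |
| Gradients | $C_1\varepsilon$ |
| Smoothness of $f$ | $\Gamma L_G/C_1^3$ |
| $\nabla^2_{ay}h_j$ | $\Gamma/C_1^2$ |
| $\nabla^2_{aa}h_j$ | $\Gamma/(C_1L_G)$ |
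| $J_j$ | $L_G/C_1$ |
| Lipschitz constant of $J_j$ | $\Gamma L_G^2/(C_1^5\varepsilon)$ |

For a small absolute constant $c'$, choose

$$m=\max\Big\{4,\Big\lceil L_G\Big(\frac{\Gamma}{\rho\varepsilon F\beta}\Big)^{1/3}\Big\rceil\Big\},\qquad k=\Big\lceil\frac{mF}{L_G}\Big\rceil^2,\qquad K=\Big\lfloor\frac{c'\Delta\Gamma L_G}{\rho m\varepsilon^2}\Big\rfloor.$$

In case (ii), the condition on $\varepsilon$ gives $m\ge2^n$. Assumptions 1–3 follow from part 2, the table and the hypotheses of the theorem. By (5), the scaled Jacobian has Frobenius norm $O((L_G+F)/C_1)\le F$. Its Lipschitz constant is at most $\Gamma L_G^3/(\varepsilon F\rho m^3)\le\beta$. So Assumption 4 holds.

An $\varepsilon$-stationary point of the scaled instance has unscaled gradient norm at most $1/C_1<\delta/26$. Since $\mathcal K\ge C$, we have $K\ge1$ and $K=\Theta(\mathcal K)$. The adapter dimensions $K+1$ and $IbD$ do not depend on $P$. Part 5 now gives $U\ge cPn\mathcal K$ for all large $P$. ∎

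## Appendix E: Proof of Theorem 3

Let $\epsilon_k=\mathbb E\|v_k-\nabla f(\mathcal R^{k-1})\|^2$ and $Y'=T^{-1}\sum_k\mathbb E\|v_k\|^2$. If $q$ divides $k-1$, then $v_k$ is conditionally unbiased, and (2) gives $\epsilon_k\le\Gamma^2r^2/b=\varepsilon^2$. At other steps the increment of the error has conditional mean zero, so

$$\epsilon_k\le\epsilon_{k-1}+\frac{\bar L^2\eta^2}{q}\,\mathbb E\|v_{k-1}\|^2.$$

Unrolling within each block of $q$ steps gives $T^{-1}\sum_k\epsilon_k\le\varepsilon^2+Y'/4$. By smoothness,

$$X+(1-L_f\eta)Y'\le\frac{2\Delta}{\eta T}+\frac1T\sum_k\epsilon_k.$$

Hence $X+Y'/4\le5\varepsilon^2$. The path of the iterates has expected length at most $\eta T\sqrt{Y'}=O(\Delta/\varepsilon)$, and this length bounds every $S_j$. By Lemma 1, the gates make $n+O(n\kappa(\Delta/\varepsilon+F/\beta))$ uploads in expectation, where $\kappa=(F\beta\Gamma^2/(b\varepsilon^2))^{1/3}$. The exact gradients add at most $b\lceil T/q\rceil+2qT$ uploads. ∎
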